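\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\HC}{{\rm HC}}
\newcommand{\HCp}{{\rm HC}_n^{\rm prof}}

\begin{document}

\begin{center}
{\bf OPTIMAL SPARSE DETECTION IN A HETEROGENEOUS SETTING WHEN THE NULL DISTRIBUTION IS UNKNOWN}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chan (2023) found the optimal phase transition for detecting a sparse mixture from $n$ totals with unequal sample sizes, and attained it with a higher criticism (HC) test statistic computed from the null response distribution. We show that this distribution need not be known. An explicit test, using only the totals and their sample sizes, attains the same phase transition and has Type I error probability at most $2/n$ under every response distribution on the real line. Heterogeneity is what makes this possible. With equal sample sizes no distribution-free test of the totals detects a sparse Gaussian mixture, however large the fixed mean shift. With two well-represented sample sizes, even if they differ by one, a profile HC test recovers the phase transition of the known null. For Gaussian responses we obtain the exact distribution-free phase transition in the sparse regime for arbitrary sample sizes that are $O(\log n)$.
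\end{abstract}

\section{Introduction}

Phase transitions for sparse mixtures are usually derived under a known null distribution, as in Ingster (1997), Donoho and Jin (2004), Cai and Wu (2014), Arias-Castro and Wang (2015) and Kotekal (2021). Motivated by the frequency tables of Donoho and Kipnis (2022), Chan (2023) considered $n$ totals formed from unequal numbers of responses, of order $\log n$. The main theorem there identifies the optimal curve $b_J(\theta)$ and shows that a threshold version of the higher criticism (HC) test statistic attains it. The p-values that drive this statistic are polynomially small tail probabilities of sums of responses, so the response distribution $F_0$ has to be known far into its tails.

Methods for an unknown null have relied on extra structure or extra data. Efron (2004) and Jin and Cai (2007) fitted a Gaussian null, Arias-Castro and Wang (2017) assumed symmetry, and Delaigle, Hall and Jin (2011) bootstrapped the individual responses. Closest to us in aim is the permutation HC test of Stoepker, Castro, Arias-Castro and van den Heuvel (2020), which is valid for every null and optimal in exponential families. It needs the individual responses, and its optimality was proved for a common sample size of larger order than $(\log n)^3$, where the phase transition is Gaussian. The rank test of Stoepker, Castro and Arias-Castro (2023) also needs the individual responses, and was analysed for a common sample size of larger order than $\log n$.

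We strengthen Chan's theorem by removing all knowledge of $F_0$. The data, the alternatives and the curve $b_J(\theta)$ stay the same, while the null hypothesis grows from one response distribution to all of them, with no moment, shape or continuity condition. The idea is that totals with a smaller sample size constrain the distribution of totals with a larger one.

We then drop the assumptions on the sample size distribution and ask how much heterogeneity is needed. One sample size is not enough in general, and any two are. The distribution-free phase transition can be strictly below that of the known null, and we determine it for Gaussian responses.

\subsection{Layout}

Section 2 recalls Chan's theorem. Section 3 defines the distribution-free tests and states their optimality. Section 4 treats fixed sample sizes and gives the lower bounds. All proofs are in the supplement that follows the references.

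\subsection{Notations}

The symbol $*$ stands for convolution and $F^k$ for the $k$th convolution power of $F$. We put $S_k^F(y)=F^k((y,\infty))$. The number of totals with sample size $k$ is $m_k$, and $\gamma_k=\log m_k/\log n$. A maximum over sample sizes runs over those with $m_k\geq 1$. Probability is written $P_F$ under the null with response distribution $F$, and $P_1$ under the alternative.

\section{Phase transition with a known null distribution}

Let $F_0$ be non-degenerate, let $\psi(t)=\log\int e^{tx}dF_0(x)$ and $\Theta=\{t:\psi(t)<\infty\}$, and let
$$dF_\theta(x)=e^{\theta x-\psi(\theta)}dF_0(x).$$
Throughout, $0$ and the fixed parameter $\theta\neq0$ are interior points of $\Theta$. Put $\mu=\psi'$ and $I(\nu)=\sup_t[t\nu-\psi(t)]$.

We observe sample sizes $K_i\geq1$ and totals $Y_i$, $1\leq i\leq n$. Given the sample sizes the totals are independent, and under the alternative
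\begin{equation}\label{H1}
H_1:\quad Y_i\sim(1-\epsilon)F_0^{K_i}+\epsilon F_\theta^{K_i},\qquad \epsilon=n^{-\beta},\quad 0<\beta<1.
\end{equation}
Chan (2023) took the $K_i$ to be i.i.d., with the same law under both hypotheses and a rate function $J$ as follows.

\smallskip\noindent
(A1) $J$ vanishes on $[0,a_0]$, where $a_0>0$.

\smallskip\noindent
(A2) On $[a_0,\infty)$ the derivative $J'$ is continuous and increases strictly from $0$ to $\infty$.

\smallskip\noindent
(A3) $P(K_i=k)=\alpha_{kn}n^{-J(k/\log n)}$, where $\sup_{k\geq a_0\log n}k^{-1}|\log\alpha_{kn}|\to0$.

\smallskip
For $a_0I(\mu(\theta))\leq1$ let $g(\nu,a)=aI(\nu)+J(a)$ and
\begin{equation}\label{bJ}
b_J(\theta)=\max_{(\nu,a):\,g(\nu,a)\leq1}\big\{a[\theta\nu-\psi(\theta)]+\tfrac12[1-g(\nu,a)]\big\}.
\end{equation}
Theorem 2 of Chan (2023) concerns the simple null $Y_i\sim F_0^{K_i}$. It states that the smallest sum of error probabilities tends to 1 when $\beta>b_J(\theta)$, and that the sum tends to 0 for the threshold HC test when $\beta<b_J(\theta)$.

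\section{Optimality with an unknown null distribution}

Our null hypothesis is
\begin{equation}\label{H0}
H_0:\quad Y_i\sim F^{K_i}\mbox{ for all $i$, for some distribution $F$ on }\mathbb R.
\end{equation}
A test is a function of the pairs $(K_i,Y_i)$, and its risk is
$$\sup_F P_F(\mbox{reject})+P_1(\mbox{accept}).$$
We call it asymptotically powerful if the risk tends to 0, and asymptotically powerless if the lower limit of the risk is at least 1.

\subsection{The profile HC test}

Let $\widehat S_k(y)=m_k^{-1}\#\{i:K_i=k,\ Y_i>y\}$ and
$$\rho(p,x)=\big[(\sqrt p-\sqrt x)^2+(\sqrt{1-p}-\sqrt{1-x})^2\big]^{1/2}.$$
For $p$ near $x$, $2\rho(p,x)$ is close to the HC ratio $|p-x|/\sqrt{x(1-x)}$. This is the Hellinger member of the family in Jager and Wellner (2007). Following the minimum distance principle of Wolfowitz (1957), define
$$\HC_n(F)=\max_k\sup_y\sqrt{m_k}\,\rho\big(\widehat S_k(y),S_k^F(y)\big),\qquad \HCp=\inf_F\HC_n(F).$$
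The profile HC test rejects when $\HCp\geq w_n$, where $w_n=\sqrt{2\log n}$.

\subsection{The moment comparison test}

The minimization over $F$ can be avoided in Chan's setting. Under (\ref{H0}) the quantity $k^{-1}\log E(e^{tY_i}|K_i=k)$ does not depend on $k$, whereas under (\ref{H1}) it increases with $k$ when $t$ has the sign of $\theta$ and $\psi(\theta+t)<\infty$. This cannot be tested directly, since an unrestricted mean has no useful upper confidence bound (Bahadur and Savage, 1956). We use instead a truncated comparison, which we derive from an inequality of Finner (1992).

\begin{lem}\label{finner}
Let $V_j\sim F^j$, with $F$ arbitrary. For $1\leq l<k$, $t>0$ and real $u,v$,
$$Ee^{t\min(V_k,v)}\leq\big[Ee^{t\min(V_l,u)}\big]^{k/l}+ke^{tv}P(V_l>u).$$
\end{lem}

Every term here has distribution-free confidence bounds. Let
$$S_k^\pm(y)=\Big(\sqrt{\widehat S_k(y)}\pm\tfrac{w_n}{\sqrt{m_k}}\Big)_+^2,\qquad M_k^\pm(t,v)=\int_{-\infty}^v te^{ty}S_k^\pm(y)\,dy,$$
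and let $N=\lceil\log n\rceil$. The moment comparison test rejects if, for the totals $Y_i$ or for the reflected totals $-Y_i$,
\begin{equation}\label{test}
M_k^-(t,v)>[M_l^+(t,u)]^{k/l}+ke^{tv}S_l^+(u)
\end{equation}
for some observed sample sizes $l<k\leq N^2$, integers $u,v\in[-N^2,N^2]$ and $t\in\{\frac1N,\frac2N,\ldots,N\}$. Each $M_k^\pm(t,v)$ is a sum of at most $m_k+1$ terms, so the test takes $n(\log n)^{O(1)}$ operations. Neither test involves $F_0$, $\theta$, $\beta$ or $J$.

\begin{thm}\label{main}
{\rm (a)} The profile HC test rejects whenever the moment comparison test does. For every $n\geq2$, all sample sizes and every $F$, both tests have Type I error probability at most $2/n$.

{\rm (b)} Let the sample sizes be i.i.d.\ and satisfy {\rm (A1)--(A3)}, with $a_0I(\mu(\theta))\leq1$. In testing {\rm(\ref{H0})} against {\rm(\ref{H1})}, both tests are asymptotically powerful for $0<\beta<b_J(\theta)$, and every test is asymptotically powerless for $\beta>b_J(\theta)$.
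\end{thm}

The last assertion is Chan's lower bound, which applies because $F=F_0$ is allowed in (\ref{H0}). The new assertion is that enlarging the null does not move the curve.

\section{Phase transitions for fixed sample sizes}

In this section the sample sizes are non-random and (A1)--(A3) are not assumed. Let $\Delta(q)=\psi(q\theta)-q\psi(\theta)$ and, for $a>0$ and $0\leq\gamma\leq1$,
\begin{equation}\label{B}
B(a,\gamma)=\min_{1\leq q\leq2}\frac{\gamma+a\Delta(q)}{q}.
\end{equation}
This is a dual form of the known-null boundary for $n^\gamma$ totals of sample size $a\log n$. In particular $B(a,1)$ is the homogeneous curve $b(\theta)$ in Theorem 1 of Chan (2023). Theorem \ref{main}(b) is a consequence of the next result, which places conditions on two sample sizes and none on the rest.

\begin{thm}\label{pair}
Let $l=l_n<k=k_n$ satisfy $k/\log n\to a\in(0,\infty)$ and $\min(m_l,m_k)\geq n^{\gamma-o(1)}$. Let $0<\beta<B(a,\gamma)$.

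{\rm (a)} If $\limsup l/k<1$, the moment comparison test has power at least $1-2/n$ for all large $n$.

{\rm (b)} If $\Theta$ is open, the profile HC test has power at least $1-2/n$ for all large $n$, with no further condition on $l$.
\end{thm}

{\sc Example} 1. (a) Let $\Theta$ be open, and let half of the totals have sample size $k\sim a\log n$ and the other half $k-1$. Then the profile HC test attains $b(\theta)$, the curve for a known null.

\smallskip\noindent
(b) Let the $K_i$ be i.i.d.\ geometric with mean $a_0\log n$, a case outside (A1)--(A3). Each sample size of order $\log n$ occurs $n^{1-o(1)}$ times with probability tending to 1. Since $B(a,1)=1$ when $aI(\mu(\theta))\geq1$, the moment comparison test is asymptotically powerful for all $\beta<1$.

\subsection{Necessity of heterogeneity}

Suppose that
\begin{equation}\label{Q}
F_\theta=F_0*Q\quad\mbox{for some distribution }Q.
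\end{equation}
This holds for Gaussian $F_0$. It also holds for $\theta>0$ when $F_0$ is infinitely divisible on $[0,\infty)$, because tilting then increases the L\'evy measure. The Poisson, gamma and negative binomial families are examples. Let $k_0=\min_iK_i$ and
$$b_n^\circ=\max_{k>k_0}B\big(\tfrac{k}{\log n},\gamma_k\big),$$
with $b_n^\circ=0$ if the sample sizes are all equal.

\begin{thm}\label{small}
Assume {\rm(\ref{Q})}, with $\Theta$ open and $\frac12<\beta<1$. Let all $K_i/\log n$ lie in a fixed compact subset of $(0,\infty)$. Every test is asymptotically powerless if $\beta>\limsup b_n^\circ$. The profile HC test is asymptotically powerful if $\beta<\liminf b_n^\circ$ and $m_{k_0}=n^{1-o(1)}$.
\end{thm}

Thus when the smallest sample size is well represented, not knowing $F_0$ costs exactly the signal carried by the totals of that size. With equal sample sizes the whole sparse regime is lost, in contrast with Example 1(a).

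\subsection{The distribution-free Gaussian phase transition}

For $F_0={\rm N}(0,1)$ and $r=a\theta^2/2$,
$$B(a,\gamma)=\begin{cases}\frac\gamma2+r&\mbox{if }r\leq\frac\gamma4,\\ 2\sqrt{r\gamma}-r&\mbox{if }\frac\gamma4<r\leq\gamma,\\ \gamma&\mbox{if }r>\gamma.\end{cases}$$
Here we can dispense with any condition on the counts $m_k$. Let
$$b_n^*=\max_{l<k}\ \min\Big\{B\big(\tfrac{k}{\log n},\gamma_k\big),\ B\big(\tfrac{k^2}{l\log n},\gamma_l\big)\Big\},$$
with $b_n^*=0$ if the sample sizes are all equal.

\begin{thm}\label{gauss}
Let $F_0={\rm N}(0,1)$, $\max_iK_i=O(\log n)$ and $\frac12<\beta<1$. Every test is asymptotically powerless if $\beta>\limsup b_n^*$. The profile HC test is asymptotically powerful if $\beta<\liminf b_n^*$.
\end{thm}

The effective sample size $k^2/l$ arises as follows. To imitate the mixture at sample size $k$, a null distribution must put mass about $\epsilon$ near $k\theta$. A single response of this magnitude is easier to see in a shorter sum.

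\medskip
{\sc Example} 2. Let about $n^\gamma$ totals, $0<\gamma<1$, be single responses, and let the others have sample size $k\sim a\log n$. In the sparse regime the boundary is $\min\{b(\theta),\gamma\}$. So $n^{b(\theta)}$ single responses is the critical number for recovering the known-null curve.

\medskip
{\sc Remarks}. The power statements are asymptotic, and we have not studied finite-sample power. We have no efficient algorithm for $\HCp$, which is the statistic used in Theorems \ref{pair}(b), \ref{small} and \ref{gauss}. For non-Gaussian responses the exact curve outside the settings of Theorems \ref{main} and \ref{small} is not determined here.

\begin{thebibliography}{99}\small
\bibitem{AW15} Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. {\it Electron. J. Stat.} {\bf 9} 2170--2201.
\bibitem{AW17} Arias-Castro, E. and Wang, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. {\it TEST} {\bf 26} 71--94.
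\bibitem{BS} Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} {\bf 27} 1115--1122.
\bibitem{CW} Cai, T.T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Trans. Inform. Theory} {\bf 60} 2217--2232.
\bibitem{C} Chan, H.P. (2023). Thresholding the higher criticism test statistic for optimality in a heterogeneous setting. arXiv:2311.03763.
\bibitem{DHJ} Delaigle, A., Hall, P. and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. {\it J. R. Stat. Soc. Ser. B} {\bf 73} 283--301.
\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} {\bf 32} 962--994.
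\bibitem{DK} Donoho, D. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. {\it Ann. Statist.} {\bf 50} 1447--1472.
\bibitem{DuK} Duval, C. and Kappus, J. (2016). Nonparametric adaptive estimation for grouped data. arXiv:1606.01117.
\bibitem{E} Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. {\it J. Amer. Statist. Assoc.} {\bf 99} 96--104.
\bibitem{F} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\it Ann. Probab.} {\bf 20} 1893--1901.
\bibitem{I} Ingster, Y.I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} {\bf 6} 47--69.
\bibitem{JW} Jager, L. and Wellner, J.A. (2007). Goodness-of-fit tests via phi-divergences. {\it Ann. Statist.} {\bf 35} 2018--2053.
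\bibitem{JC} Jin, J. and Cai, T.T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. {\it J. Amer. Statist. Assoc.} {\bf 102} 495--506.
\bibitem{K} Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.
\bibitem{S1} Stoepker, I.V., Castro, R.M., Arias-Castro, E. and van den Heuvel, E. (2020). Anomaly detection for a large number of streams: a permutation-based higher criticism approach. arXiv:2009.03117.
\bibitem{S2} Stoepker, I.V., Castro, R.M. and Arias-Castro, E. (2023). Sparse anomaly detection across referentials: a rank-based higher criticism approach. arXiv:2312.04924.
\bibitem{W} Wolfowitz, J. (1957). The minimum distance method. {\it Ann. Math. Statist.} {\bf 28} 75--88.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\bf SUPPLEMENT: PROOFS OF THEOREMS 1--4}
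\end{center}

\section{Notations}

Both tests are unchanged by reflection of the totals, so in studying their power we take $\theta>0$. Let $V_j=X_1+\cdots+X_j$, and let $P_0,E_0$ and $P_\theta,E_\theta$ refer to i.i.d.\ summands from $F_0$ and $F_\theta$. Under $H_1$ a total of sample size $j$ has survival function
$$S_j=(1-\epsilon)S_j^{F_0}+\epsilon S_j^{F_\theta}.$$
We write $a_n\ll b_n$ when $a_n=O(n^{-\delta}b_n)$ for some $\delta>0$. This relation is unaffected by factors $n^{o(1)}$.

The function $\Delta$ is strictly convex where finite, with $\Delta(0)=\Delta(1)=0$ and $\Delta'(q)=\theta\mu(q\theta)-\psi(\theta)$. Put
$$\kappa=\Delta'(1)=I(\mu(\theta))>0,\qquad D(q)=(q-1)\Delta'(q)-\Delta(q).$$
Cram\'er's Theorem (Dembo and Zeitouni, 1998, Corollary 2.2.19) gives
\begin{equation}\label{cramer}
P_\theta(V_k\geq k\nu)\geq e^{-k[I(\nu)-\theta\nu+\psi(\theta)+o(1)]}.
\end{equation}
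For $\nu=\mu(q\theta)$ the right side is $e^{-k[D(q)+o(1)]}$. By (\ref{B}), the condition $\beta<B(a,\gamma)$ means that
\begin{equation}\label{cond}
q\beta-a\Delta(q)<\gamma\quad\mbox{for all }1\leq q\leq2.
\end{equation}
In particular it implies $\beta<\gamma$.

\section{Upper bounds under the global null}

\begin{lem}\label{band}
If $\widehat S$ is the empirical survival function of $m$ i.i.d.\ observations with survival function $S$, then for $w>0$,
$$P\Big(\sup_y\sqrt m\,\rho(\widehat S(y),S(y))\geq w\Big)\leq2me^{-w^2}.$$
\end{lem}

\begin{proof}
The bound is continuous in $w$, so it suffices to bound the probability that the supremum exceeds $w$. By the quantile transform, $\widehat S(y)=\Gamma(S(y))$, where $m\Gamma(x)$ counts how many of $m$ independent uniform variables are below $x$.

For $1\leq j\leq m$, the set of $x\in[0,j/m)$ with $\sqrt m\rho(j/m,x)\geq w$ is empty or an interval $[0,x_j]$. If $\Gamma(x)=j/m$ for such an $x$, then $\Gamma(x_j)\geq j/m$. This has probability at most $e^{-w^2}$, by Chernoff's bound and because the Kullback--Leibler divergence of two Bernoulli laws is at least $\rho^2$. The case $x>j/m$, $0\leq j<m$, is symmetric. Add the $2m$ bounds.
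\end{proof}

\begin{proof}[Proof of Lemma \ref{finner}]
We use the following case of Finner's (1992) inequality. Let $X_1,\ldots,X_k$ be independent and let $f_r\geq0$ be a function of $(X_j)_{j\in A_r}$. If each $j$ lies in exactly $l$ of the sets $A_r$, then $E\prod_rf_r^{1/l}\leq\prod_r(Ef_r)^{1/l}$.

For $1\leq r\leq k$ let $U_r=X_r+\cdots+X_{r+l-1}$, with indices modulo $k$, and let $f_r=e^{t\min(U_r,u)}$. Each $U_r$ has law $F^l$, and $\sum_rU_r=lV_k$. On the event $\{\max_rU_r\leq u\}$ we have $\prod_rf_r^{1/l}=e^{tV_k}$. Hence
$$E\big(e^{tV_k};\max_rU_r\leq u\big)\leq\big[Ee^{t\min(V_l,u)}\big]^{k/l}.$$
The complementary event has probability at most $kP(V_l>u)$, and on it we bound $e^{t\min(V_k,v)}$ by $e^{tv}$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}[Proof of part {\rm (a)}]
If $\HCp<w_n$, then some $F$ satisfies $S_k^-\leq S_k^F\leq S_k^+$ for every observed $k$. Since
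$$Ee^{t\min(V_k,v)}=\int_{-\infty}^vte^{ty}S_k^F(y)\,dy,$$
Lemma \ref{finner} rules out (\ref{test}). The same applies to the reflected totals. This proves the first claim. By Lemma \ref{band}, under $P_F$ the rejection event lies in the event $\{\HC_n(F)\geq w_n\}$, whose probability is at most $\sum_k2m_ke^{-w_n^2}=2/n$.
\end{proof}

\begin{proof}[Proof of part {\rm (b)} for $\beta<b_J(\theta)$]
We apply Theorem \ref{pair}(a), which is proved in the next section. Take a maximizer $(\nu,a)$ in (\ref{bJ}). Since $\psi(q\theta)\geq q\theta\nu-I(\nu)$, for $1\leq q\leq2$,
$$\frac{1-J(a)+a\Delta(q)}q\geq a[\theta\nu-\psi(\theta)]+\frac{1-g(\nu,a)}q\geq b_J(\theta).$$
So $\beta<B(a,1-J(a))$. The function $B$ is non-decreasing in $a$ and 1-Lipschitz in $\gamma$, and $J$ is continuous and vanishes on $[0,a_0]$. We may therefore increase $a$, if necessary, so that $a>a_0$ and still $\beta<B(a,1-J(a))$.

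Let $l=\lceil a_0\log n\rceil$ and $k=\lceil a\log n\rceil$. By (A3), the binomial counts $m_l$ and $m_k$ have means $n^{1-o(1)}$ and $n^{1-J(a)+o(1)}$. With probability tending to 1 both are at least half their means. Theorem \ref{pair}(a), with $\gamma=1-J(a)$, applies to every sequence of sample sizes with this property, and hence uniformly over them. Conditioning on the sample sizes completes the proof.
\end{proof}

\section{Proof of Theorem \ref{pair}}

Let $\omega_j=2w_n/\sqrt{m_j}$, so that $\omega_j^2\leq n^{-\gamma+o(1)}$ for $j=l,k$. Say that a function $\widetilde S\geq0$ {\it fits} sample size $j$ if $|\widetilde S^{1/2}-S_j^{1/2}|\leq\omega_j$ everywhere, and that $F$ fits $j$ if $S_j^F$ does. Fitting implies
\begin{equation}\label{fit}
|\widetilde S-S_j|\leq2\omega_j\sqrt{S_j}+\omega_j^2.
\end{equation}
By Lemma \ref{band}, with $P_1$-probability at least $1-2/n$ we have $|\widehat S_j^{1/2}-S_j^{1/2}|\leq\omega_j/2$ for all observed $j$. We work on this event. On it $S_j^\pm$ fit $j$, and if $\HCp<w_n$ then a single $F$ fits every observed $j$. The rest of the proof is deterministic.

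Arguing along subsequences, we may assume $l/\log n\to a'\in[0,a]$. Put $\Delta'(2)=\infty$ if $2\theta\notin\Theta$. The following cases are exhaustive.

\smallskip\noindent
Case 1. $a\kappa<\beta$, and either $a'<a$ or $a\Delta'(2)<\beta$.

\noindent
Case 2. $a\kappa\geq\beta$ and $a'<a$.

\noindent
Case 3. $a'=a$ and $a\Delta'(2)\geq\beta$.

\smallskip\noindent
In Cases 1 and 2 we show that (\ref{test}) holds for large $n$. In Case 3 we show that no $F$ fits both $l$ and $k$. Note that $a'=a$ occurs only in part (b), where $\Theta$ is open.

For Cases 1 and 2 take $t=\lfloor N\theta\rfloor/N$, which tends to $\theta$ from below. For $j=l,k$ let
$$Z_j=e^{tV_j-j\psi(t)},\qquad W_j=\min(Z_j,c_j),\qquad A_j=E_\theta W_j,$$
where $c_l=e^{tu-l\psi(t)}$ and $c_k=e^{tv-k\psi(t)}$. Inside integrals we regard $S_j$ and $S_j^\pm$ as functions of $z=e^{ty-j\psi(t)}$. After division by $e^{k\psi(t)}$, (\ref{test}) reads
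\begin{equation}\label{test2}
\int_0^{c_k}S_k^-\,dz>\Big(\int_0^{c_l}S_l^+\,dz\Big)^{k/l}+kc_kS_l^+(u).
\end{equation}
We have $E_0Z_j=1$. For fixed $q\geq1$ with $q\theta\in\Theta$, continuity of $\psi$ on $[0,q\theta]$ gives
\begin{equation}\label{mom}
E_0Z_j^q=e^{j\Delta(q)}n^{o(1)},\qquad E_\theta Z_j^{q-1}=e^{j\Delta(q)}n^{o(1)}.
\end{equation}

\subsection{Case 1}

Let $\alpha(\chi)=\min_{1\leq q\leq2}[(2-q)\chi+a\Delta(q)]$, a continuous function of $\chi$. We have $\alpha(\beta)<\beta$ because $a\kappa<\beta$, and $\gamma-2\beta+\alpha(\beta)>0$ by (\ref{cond}). Fix $\eta>0$ so small that, with $\chi=\beta+\eta$ and $\alpha=\alpha(\chi)$,
\begin{equation}\label{eta}
\alpha<\beta,\qquad\gamma-2\beta+\alpha>\eta.
\end{equation}
Let $q$ attain the minimum in $\alpha(\chi)$. Then $q>1$ since $\alpha<\chi$, and so $\Delta(q)>0$ and $\alpha>0$. Choose integers $u,v=O(\log n)$ so that $c_l$ and $c_k$ are both $n^{\chi+o(1)}$. By (\ref{mom}), for $j=l,k$,
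\begin{align}
A_j&\leq c_j^{2-q}E_\theta Z_j^{q-1}=n^{\alpha+o(1)}e^{-(k-j)\Delta(q)},\label{a1}\\
E_0W_j^2&\leq c_j^{2-q}E_0Z_j^q\leq n^{\alpha+o(1)},\label{a2}\\
E_0(Z_j;Z_j>c_j)&\leq c_j^{1-q}E_0Z_j^q\leq n^{\alpha-\chi+o(1)}.\label{a3}
\end{align}

For a lower bound on $A_k$, let $\nu$ be the left derivative of $\psi$ at $2\theta$ if $q=2$. If $q<2$, let $\nu$ solve $a[\theta\nu-\psi(\theta)]=\chi$. In both cases, optimality of $q$ and convexity give $I(\nu)=q\theta\nu-\psi(q\theta)$ and $\lambda:=a[\theta\nu-\psi(\theta)]\leq\chi$. On $\{V_k\geq k\nu\}$ we have $W_k\geq n^{\lambda+o(1)}$. So (\ref{cramer}) gives $A_k\geq n^{(2-q)\lambda+a\Delta(q)+o(1)}$, and with (\ref{a1}),
\begin{equation}\label{Ak}
A_k=n^{\alpha+o(1)}.
\end{equation}
Thus $\epsilon A_k\ll1$, while $\epsilon$ and the bound in (\ref{a3}) are both $\ll\epsilon A_k$.

By (\ref{a1}) and (\ref{a2}),
$$\int_0^{c_j}zS_j\,dz\leq E_0W_j^2+\epsilon c_jA_j\leq n^{\alpha+\eta+o(1)}.$$
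The Cauchy--Schwarz inequality on $[1,c_j]$ then gives
$$\int_0^{c_j}\sqrt{S_j}\,dz\leq1+\Big(\log c_j\int_0^{c_j}zS_j\,dz\Big)^{1/2}\leq n^{(\alpha+\eta)/2+o(1)}.$$
Hence by (\ref{fit}), (\ref{eta}) and (\ref{Ak}),
$$\int_0^{c_j}|S_j^\pm-S_j|\,dz\leq n^{(\alpha+\eta-\gamma)/2+o(1)}+n^{\chi-\gamma+o(1)}\ll\epsilon A_k.$$
Now $\int_0^{c_j}S_j\,dz=(1-\epsilon)E_0W_j+\epsilon A_j$ and $S_l^+\leq2S_l+2\omega_l^2$. Using (\ref{a3}), the three terms of (\ref{test2}) satisfy
\begin{align*}
\int_0^{c_k}S_k^-\,dz&\geq1+\epsilon A_k-o(\epsilon A_k),\\
\Big(\int_0^{c_l}S_l^+\,dz\Big)^{k/l}&\leq1+[1+o(1)]\tfrac kl\epsilon A_l+o(\epsilon A_k),\\
kc_kS_l^+(u)&\leq2\epsilon kc_kP_\theta(Z_l>c_l)+o(\epsilon A_k).
\end{align*}
The power in the second line can be linearized because $\epsilon A_l\ll1$ and $k=O(\log n)$. It therefore suffices to show that
\begin{equation}\label{goal}
\limsup\frac{(k/l)A_l+2kc_kP_\theta(Z_l>c_l)}{A_k}<1.
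\end{equation}

If $a'<a$, then $c_lP_\theta(Z_l>c_l)\leq A_l\ll A_k$ by (\ref{a1}) and (\ref{Ak}), and (\ref{goal}) follows.

If $a'=a$, then $a\Delta'(2)<\chi$, so $q=2$ and $\alpha=a\Delta(2)$. For small fixed $r>0$ and $j=l,k$,
$$E_\theta(Z_j;Z_j>c_j)\leq c_j^{-r}E_\theta Z_j^{1+r}=n^{a\Delta(2+r)-r\chi+o(1)}\ll A_k.$$
So the second term in (\ref{goal}) vanishes in the limit, and $A_k=[1+o(1)]E_\theta Z_k$. Moreover $A_l\leq E_\theta Z_l$ and
$$\frac{E_\theta Z_l}{E_\theta Z_k}=e^{-(k-l)[\psi(\theta+t)-\psi(\theta)-\psi(t)]}\leq e^{-\Delta(2)+o(1)}.$$
Since $k/l\to1$ and $\Delta(2)>0$, (\ref{goal}) holds. \qed

\subsection{Case 2}

Choose $u$ so that $c_l=n^{\chi+o(1)}$, where now $\chi=\max(\beta,a'\kappa)+\eta$ with $\eta>0$ small. By Minkowski's inequality,
\begin{equation}\label{mink}
\Big(\int_0^{c_l}S_l^+\,dz\Big)^{1/2}\leq(1+\epsilon A_l)^{1/2}+\omega_lc_l^{1/2}.
\end{equation}
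We claim that for $\eta$ small enough,
\begin{equation}\label{first}
\Big(\int_0^{c_l}S_l^+\,dz\Big)^{k/l}=O(n^{a\kappa-\beta}).
\end{equation}

If $a'\kappa<\beta$, fix $r\in(0,1)$ with $(1+r)\theta\in\Theta$ and $a'\Delta(1+r)<r\beta$. For small $\eta$ we have $\epsilon A_l\leq\epsilon c_l^{1-r}E_\theta Z_l^r\ll1$ and $\omega_l^2c_l\ll1$. By (\ref{mink}) the left side of (\ref{first}) is at most $1+o(1)$.

If $a'\kappa\geq\beta$, then $A_l\leq c_l$, $\omega_l^2\ll\epsilon$ and (\ref{mink}) bound the left side of (\ref{first}) by $n^{a\kappa-(a/a')(\beta-\eta)+o(1)}$. Since $a>a'>0$, this proves (\ref{first}) for small $\eta$.

Fix such an $\eta$. Since $\chi>a'\kappa$, for small $r>0$ we have $P_\theta(Z_l>c_l)\leq c_l^{-r}E_\theta Z_l^r\ll1$. Also $P_0(Z_l>c_l)\leq c_l^{-1}\ll\epsilon$. Hence for some $0<\delta<\gamma-\beta$,
\begin{equation}\label{second}
S_l^+(u)\leq2S_l(u)+2\omega_l^2=O(n^{-\beta-\delta}).
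\end{equation}

Take $q\in(1,2)$ so close to 1 that $q\theta$ is interior to $\Theta$ and $aD(q)<\delta$. Let $v=\lfloor k\mu(q\theta)\rfloor-1$, so that $c_k=n^{a\Delta'(q)+o(1)}$. By (\ref{cramer}), $S_k(v)\geq n^{-\beta-aD(q)+o(1)}$. The same bound holds for $S_k^-(v)$, because $\omega_k^2\ll S_k(v)$. As $S_k^-$ is non-increasing,
$$\int_0^{c_k}S_k^-\,dz\geq c_kn^{-\beta-aD(q)+o(1)}=n^{a[\Delta'(q)-D(q)]-\beta+o(1)}.$$
By (\ref{second}), $kc_kS_l^+(u)$ is $\ll$ this bound. So is the term in (\ref{first}), since $\Delta'-D$ equals $\kappa$ at 1 and has derivative $(2-q)\Delta''(q)>0$. Thus (\ref{test2}) holds. \qed

\subsection{Case 3}

Let $\phi_F$ be the characteristic function of $F$. The next lemma is proved in Section \ref{secroot}. Taking roots of characteristic functions is a standard step with grouped data, see Duval and Kappus (2016).

\begin{lem}\label{root}
Let $k=O(\log n)$, and let $F=F_{(n)}$ satisfy $\sup_y|S_k^F(y)-S_k^{F_0}(y)|\leq n^{-\delta+o(1)}$ for some $\delta>0$. Then for some $\xi_0>0$, uniformly in $|\xi|\leq\xi_0$,
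$$|\phi_F(\xi)-\phi_{F_0}(\xi)|\leq n^{-\delta+o(1)}|\phi_{F_0}(\xi)|^{-k}.$$
Moreover $F$ converges weakly to $F_0$.
\end{lem}

Suppose that along a subsequence some $F=F_{(n)}$ fits both $l$ and $k$. By (\ref{fit}) and Lemma \ref{root}, $F$ converges weakly to $F_0$.

Since $\Theta$ is open, $\psi'$ diverges at a finite right endpoint of $\Theta$. So there is a smallest $q_0\in[1,2]$ with $a\Delta'(q_0)\geq\beta$, and $q_0\theta\in\Theta$. Either $q_0=1$ or $a\Delta'(q_0)=\beta$. In both cases $\beta+aD(q_0)=q_0\beta-a\Delta(q_0)<\gamma$. Hence some $q$ slightly above $q_0$ satisfies $q\theta\in\Theta$ and
\begin{equation}\label{q}
a\Delta'(q)>\beta,\qquad\beta+aD(q)<\gamma.
\end{equation}
Let $\nu=\mu(q\theta)$, $\tau=(q-1)\theta$ and $R=E_\theta e^{\tau X_1}=e^{\psi(q\theta)-\psi(\theta)}$. For $\zeta>0$ define
$$\mathcal I(S)=\int_{k(\nu-\zeta)}^{k(\nu+\zeta)}\tau e^{\tau y}S(y)\,dy.$$
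By Fubini's Theorem and the law of large numbers under $F_{q\theta}$,
$$\mathcal I(S_k^{F_\theta})\geq(1-e^{-\tau k\zeta/2})E_\theta\big(e^{\tau V_k};|V_k-k\nu|\leq\tfrac{k\zeta}2\big)=[1-o(1)]R^k.$$
By (\ref{q}) we can fix $\zeta$ so small that
\begin{align}
n^{-\gamma}\mathcal I(1)&\leq n^{-\gamma}R^ke^{k[D(q)+\tau\zeta]}\ll\epsilon R^k,\label{i1}\\
\mathcal I\big(e^{k\psi(q\theta)-q\theta y}\big)&\leq\tfrac\tau\theta R^ke^{-k[\Delta'(q)-\theta\zeta]}\ll\epsilon R^k.\label{i2}
\end{align}
From (\ref{fit}), $|S_j^F-S_j|\leq S_j/\log n+n^{-\gamma+o(1)}$ for $j=l,k$. Taking $j=k$,
\begin{equation}\label{lower}
\mathcal I(S_k^F)\geq[1-o(1)]\epsilon R^k.
\end{equation}
Taking $j=l$ and applying Chernoff's bound to $S_l^{F_0}$,
\begin{equation}\label{upperl}
S_l^F(y)\leq[1+o(1)]\epsilon S_l^{F_\theta}(y)+2e^{l\psi(q\theta)-q\theta y}+n^{-\gamma+o(1)}.
\end{equation}

We transfer (\ref{upperl}) to sample size $k$ by exchangeability. Strict convexity of $\psi$ gives $e^{\psi(\tau)}<R$. Fix $0<\delta<\frac14$ with $e^{\psi(\tau)}<(1-2\delta)^2R$. Let $X_1,\ldots,X_k$ be i.i.d.\ from $F$. By tightness there is a constant $L$ such that, for large $n$, the probability that more than $\delta k$ of them exceed $L$ is at most
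$$2^kF((L,\infty))^{\delta k}\leq n^{-1}.$$
Let $d=k-l$, so that $1\leq d=o(\log n)$. Condition on the unordered values, which determine $V_k$. If at most $\delta k$ of them exceed $L$, then the event $\mathcal A=\{X_{l+1},\ldots,X_k\leq L\}$ has conditional probability at least $(1-\delta k/l)^d\geq(1-2\delta)^d$. Therefore
$$S_k^F(y)\leq n^{-1}+(1-2\delta)^{-d}E\big[S_l^F(y-X_{l+1}-\cdots-X_k);\mathcal A\big].$$

Insert (\ref{upperl}) and apply $\mathcal I$. The factors $(1-2\delta)^{-d}$ and $e^{q\theta Ld}$ are $n^{o(1)}$. So by (\ref{i1}) and (\ref{i2}), the term $n^{-1}$ and the last two terms of (\ref{upperl}) contribute $o(\epsilon R^k)$. Since $\int_{\mathbb R}\tau e^{\tau y}S_l^{F_\theta}(y-x)\,dy=e^{\tau x}R^l$,
$$\mathcal I(S_k^F)\leq[1+o(1)]\epsilon R^l\Big[\frac1{1-2\delta}\int_{x\leq L}e^{\tau x}dF(x)\Big]^d+o(\epsilon R^k).$$
By weak convergence, the integral has upper limit at most $e^{\psi(\tau)}$. So the bracket is eventually below $(1-2\delta)R$, and $\mathcal I(S_k^F)\leq[1-2\delta+o(1)]\epsilon R^k$. This contradicts (\ref{lower}). \qed

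\subsection{Proof of Lemma \ref{root}}\label{secroot}

Since 0 is interior to $\Theta$, for large $C$ the mass of $F_0^k$ outside $[-C\log n,C\log n]$ is $O(n^{-\delta})$. That of $F^k$ is then at most $n^{-\delta+o(1)}$. Integration by parts on this interval gives $|\phi_F^k-\phi_{F_0}^k|\leq n^{-\delta+o(1)}$ on $[-1,1]$.

Choose $\xi_0\leq1$ so that $|\phi_{F_0}|^k\geq n^{-\delta/2}$ on $[-\xi_0,\xi_0]$, and put $h=\phi_F/\phi_{F_0}$ there. Then $|h^k-1|\leq n^{-\delta+o(1)}|\phi_{F_0}|^{-k}\to0$ uniformly. As $h$ is continuous with $h(0)=1$, it is the principal $k$th root of $h^k$. So $|h-1|\leq2|h^k-1|$ for large $n$, which gives the stated bound.

Convergence of the characteristic functions near 0 implies tightness. Any weak limit has the characteristic function of $F_0$ near 0, and hence its moments. These determine $F_0$, because 0 is interior to $\Theta$. \qed

\section{Proof of Theorem \ref{small}}

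\subsection{Asymptotically powerless}

We construct a null distribution that imitates the alternative at one sample size. The other sample sizes are handled with Hellinger distances, as in Cai and Wu (2014).

\begin{lem}\label{mimic}
Assume {\rm(\ref{Q})}, $\beta>\frac12$ and $\max_iK_i=O(\log n)$. Fix $\beta'<\beta$, and let $k=k_n$ be an observed sample size. Suppose that for each observed $j\neq k$, the law $F_0^j*Q^k$ has a density $L_j$ with respect to $F_0^j$, and that there is a real $j^*\geq j$ with
$$B\big(\tfrac{j^*}{\log n},\gamma_j\big)\leq\beta',\qquad E_0L_j^q\leq e^{j^*\Delta(q)}\ \mbox{ for }1\leq q\leq2.$$
Then every test is asymptotically powerless.
\end{lem}

\begin{proof}
Let
$$F=(1-\tfrac\epsilon k)F_0+\tfrac\epsilon k\,F_0*Q^k.$$
The Binomial$(j,p)$ and Bernoulli$(jp)$ laws are within $(jp)^2$ in total variation. So $F^j$ is within $(j\epsilon)^2$ of
$$G_j=(1-\tfrac{j\epsilon}k)F_0^j+\tfrac{j\epsilon}k\,F_0^j*Q^k.$$
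These errors sum over the $n$ totals to $O(n\epsilon^2\log^2n)=o(1)$. By (\ref{Q}), $G_k$ is exactly the mixture (\ref{H1}) at sample size $k$. It remains to show that the totals with sample sizes $j\neq k$ have joint law within $o(1)$ of their law under $F_0$, both under $H_1$ and under the $G_j$.

For $x\geq-1$ and $1\leq q\leq2$, $(\sqrt{1+x}-1)^2\leq|x|^q$. Hence for any density $L$ and $0\leq p\leq1$,
$$E_0\big(\sqrt{1+p(L-1)}-1\big)^2\leq2p^qE_0L^q.$$
So in either model, the squared Hellinger distances from $F_0^j$ of the $m_j$ totals sum to at most $2j^2m_j\epsilon^qe^{j^*\Delta(q)}$. Taking the $q$ that attains $B(j^*/\log n,\gamma_j)$ bounds this by $2j^2n^{-(\beta-\beta')}$. The sum over $j$ tends to 0. Squared Hellinger distance is subadditive over products, so $P_F$ and $P_1$ are within $o(1)$ in total variation.
\end{proof}

For $j>k$, the pair $(F_0^j,F_0^j*Q^k)$ is obtained from $(F_0^k,F_\theta^k)$ by convolution with $F_0^{j-k}$. So $L_j=E_0(e^{\theta V_k-k\psi(\theta)}|V_j)$, and by Jensen's inequality,
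\begin{equation}\label{jensen}
E_0L_j^q\leq e^{k\Delta(q)}\leq e^{j\Delta(q)}.
\end{equation}
If $\limsup b_n^\circ<\beta'<\beta$, Lemma \ref{mimic} therefore applies with $k=k_0$ and $j^*=j$. \qed

\subsection{Asymptotically powerful}

Let $k$ attain the maximum in $b_n^\circ$. Along subsequences, $k/\log n\to a>0$ and $\gamma_k\to\gamma$. Since $B$ is upper semicontinuous, $\beta<B(a,\gamma)$. Apply Theorem \ref{pair}(b) with $l=k_0$. \qed

\section{Proof of Theorem \ref{gauss}}

Here $\Delta(q)=q(q-1)\theta^2/2$ and $D(q)=(q-1)^2\theta^2/2$. The function $B$ extends continuously to $a\in[0,\infty]$, with $B(0,\gamma)=\gamma/2$ and $B(\infty,\gamma)=\gamma$.

\subsection{Asymptotically powerless}

Let $\limsup b_n^*<\beta'<\beta$ and let $n$ be large. At most one sample size $k$ has $B(k/\log n,\gamma_k)>\beta'$, since two of them would give $b_n^*>\beta'$. Use this $k$ in Lemma \ref{mimic} if it exists, and $k=k_0$ otherwise.

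For $j>k$ take $j^*=j$ and use (\ref{jensen}). For $j<k$ we have $F_0^j*Q^k={\rm N}(k\theta,j)$, so $E_0L_j^q=e^{j^*\Delta(q)}$ with $j^*=k^2/j$. Since $b_n^*\leq\beta'<B(k/\log n,\gamma_k)$, we have $B(j^*/\log n,\gamma_j)\leq\beta'$, and the lemma applies. \qed

\subsection{Asymptotically powerful}

Let $l<k$ attain the maximum in $b_n^*$. Along subsequences,
$$\tfrac k{\log n}\to a,\qquad\tfrac l{\log n}\to a',\qquad\gamma_k\to\gamma,\qquad\gamma_l\to\gamma'.$$
Then $\frac12<\beta<B(a,\gamma)$, which forces $a>0$, and $\beta<B(a^2/a',\gamma')$. If $\gamma'\geq\gamma$ or $a'=a$, Theorem \ref{pair}(b) applies. So assume $\gamma'<\gamma$ and $a'<a$. As before, it suffices to derive a contradiction from a sequence $F$ that fits both $l$ and $k$.

Let $\varphi_s$ be the ${\rm N}(0,s)$ density. The next lemma, proved in Section \ref{secjump}, says that $F$ acts as a Gaussian law with rare large jumps.

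\begin{lem}\label{jump}
There are measures $0\leq\Lambda\leq F$ such that for each fixed $\sigma>0$ and $s=\sigma\log n$, uniformly in $y\in\mathbb R$ and $1\leq j\leq k$,
\begin{align*}
F^j*\varphi_s(y)={}&[1+O(n^{-\gamma/2+o(1)})]\varphi_{j+s}(y)\\
&+[1+o(1)]\,j\,\Lambda*\varphi_{j-1+s}(y)+O(n^{-\gamma+o(1)}).
\end{align*}
\end{lem}

By integration by parts, $F^j*\varphi_s(y)$ differs from the smoothed mixture $(1-\epsilon)\varphi_{j+s}(y)+\epsilon\varphi_{j+s}(y-j\theta)$ by at most
$$\int|\varphi_s'(y-z)|\,|S_j^F(z)-S_j(z)|\,dz.$$
For large $n$, $|\varphi_s'|$ has total integral at most 1, and integral at most $n^{-2}$ beyond $2\sqrt\sigma\log n$. Also $\epsilon\leq n^{-\gamma/2}\leq n^{o(1)}\omega_j$ for $j=l,k$. So (\ref{fit}) and Lemma \ref{jump} give, for $j=l,k$,
\begin{equation}\label{match}
[1+o(1)]\,j\,\Lambda*\varphi_{j-1+s}(y)=\epsilon\varphi_{j+s}(y-j\theta)+\mathcal E_j(y),
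\end{equation}
where
$$|\mathcal E_j(y)|\leq n^{o(1)}\Big\{\omega_j\sqrt{S_j(y-2\sqrt\sigma\log n)}+\omega_j\varphi_{j+s}(y)+\omega_j^2\Big\}.$$

Let $e_v(x)=\beta+(x-a\theta)^2/(2v)$. We claim that there are constants $x_1>a\theta$, $x_2\geq a\theta$ and $\sigma,\eta>0$ with
\begin{align}
\mathcal E_k(x\log n)&\ll n^{-e_{a+\sigma}(x)}\quad\mbox{for }x=x_1,\ x_1\pm\eta,\label{Ek}\\
\mathcal E_l(x_2\log n)&\ll n^{-e_{a'+\sigma}(x_2)}.\label{El}
\end{align}

Let $(j,v,\bar\gamma)$ be $(k,a,\gamma)$, or $(l,a',\gamma')$ with $a'>0$. Put $\bar a=a^2/v$, so that $\beta<B(\bar a,\bar\gamma)$. There is a $q>1$ with
$$\beta+\bar aD(q)<\bar\gamma,\qquad2\beta+\bar a[D(q)-\Delta'(q)]<\bar\gamma.$$
Indeed, if $\bar a\Delta'(2)<\beta$ then $q=2$ works by (\ref{cond}), and otherwise the construction leading to (\ref{q}) provides $q$. For $x=qa\theta$ the two inequalities read
\begin{equation}\label{vis}
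e_v(x)<\bar\gamma,\qquad2e_v(x)<\bar\gamma+\tfrac{x^2}{2v}.
\end{equation}
For any fixed $x>a\theta$,
$$S_j(x\log n)\leq n^{-x^2/(2v)+o(1)}+n^{-e_v(x)+o(1)}.$$
So the bound on $\mathcal E_j(x\log n)$ is at most a sum of four terms $n^{-c+o(1)}$. Their exponents $c$ are continuous in $(x,\sigma)$, and at $\sigma=0$ they equal
$$\tfrac{\bar\gamma}2+\tfrac{x^2}{4v},\qquad\tfrac{\bar\gamma+e_v(x)}2,\qquad\tfrac{\bar\gamma}2+\tfrac{x^2}{2v},\qquad\bar\gamma.$$
By (\ref{vis}) each exceeds $e_v(x)$. For all small $\sigma$ and $\eta$ this proves (\ref{Ek}), and also (\ref{El}) when $a'>0$.

When $a'=0$, take $x_2=a\theta$, so that $e_\sigma(x_2)=\beta<\gamma'$. For small $\sigma$ the first two terms in the bound on $\mathcal E_l$ are $O(n^{-1})$, and the third is $n^{-\gamma'+o(1)}$. So (\ref{El}) holds here too.

We now locate the jumps. Let $y=x_1\log n$ and $s'=k-1+s$. By (\ref{match}) and (\ref{Ek}),
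\begin{equation}\label{three}
\Lambda*\varphi_{s'}(y+h)=n^{o(1)}\epsilon\,\varphi_{s'}(y+h-k\theta)\quad\mbox{for }h=0,\ \pm\eta\log n.
\end{equation}
Let $\pi(dz)$ be the probability measure proportional to $\varphi_{s'}(y-z)\Lambda(dz)$. Dividing (\ref{three}) at $h=\pm\eta\log n$ by its value at $h=0$ gives
$$\int\exp\big\{\pm\eta(z-k\theta)\log n/s'\big\}\,\pi(dz)=n^{o(1)}.$$
By Markov's inequality there are $\delta_n\to0$ such that the set $\{|z-k\theta|\leq\delta_n\log n\}$ has $\pi$-mass at least $\frac12$. On this set $\varphi_{s'}(y-z)=n^{o(1)}\varphi_{s'}(y-k\theta)$. So by (\ref{three}) its $\Lambda$-mass is $n^{-\beta+o(1)}$.

It follows that at $j=l$ and $y=x_2\log n$, the left side of (\ref{match}) is at least $n^{-e_{a'+\sigma}(x_2)+o(1)}$. The right side is $\ll n^{-e_{a'+\sigma}(x_2)}$, by (\ref{El}) and because $x_2\geq a\theta>a'\theta$. This is the required contradiction. \qed

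\subsection{Proof of Lemma \ref{jump}}\label{secjump}

Since $F$ fits $k$ and $\epsilon\leq n^{-\gamma/2}$, Lemma \ref{root} applies with $\delta=\gamma/2$. For every fixed $0<\xi_1\leq\xi_0$ it gives
\begin{equation}\label{cf}
\sup_{|\xi|\leq\xi_1}|\phi_F(\xi)-e^{-\xi^2/2}|\leq n^{-\gamma/2+a\xi_1^2/2+o(1)}.
\end{equation}
Let $\ell=\log n/\sqrt{\log\log n}$. Let $G$ be the restriction of $F$ to $[-\ell,\ell]$, and let $\Lambda=F-G$.

\medskip\noindent
{\it Step 1: $\Lambda(\mathbb R)\leq n^{-\gamma/2+o(1)}$.}
Let
$$h(x)=1-\frac{\sin(2x/\ell)}{2x/\ell},\qquad r=\lfloor\xi_1\ell/2\rfloor.$$
Then $0\leq h(x)\leq x^2/\ell^2$, and $h(x)\geq\frac12$ for $|x|\geq\ell$. The function $h^r$ is the Fourier transform of a signed measure on $[-\xi_1,\xi_1]$ with total variation at most $2^r$. Since $E_0X_1^{2r}\leq(2r)^r$, (\ref{cf}) gives
$$\Lambda(\mathbb R)\leq2^r\int h^r\,dF\leq(4r/\ell^2)^r+4^rn^{-\gamma/2+a\xi_1^2/2+o(1)}.$$
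Here $4^r=n^{o(1)}$. The first term is smaller than any power of $n$, because $r\log\ell/\log n\to\infty$. As $\xi_1$ can be arbitrarily small, Step 1 follows.

\medskip\noindent
{\it Step 2: for $M(z)=\int e^{zx}dG(x)$ and any fixed $C\geq1$,}
\begin{equation}\label{mgf}
\sup_{z\in\mathbb C,\ |z|\leq C}|M(z)-e^{z^2/2}|\leq n^{-\gamma/2+o(1)}.
\end{equation}
Fix $\delta>0$, and let $T$ be the Taylor polynomial at 0 of $M(z)-e^{z^2/2}$, of degree $r=\lfloor\delta\log n\rfloor$. The $j$th Taylor coefficient of $M$ is at most $\ell^j/j!$ in modulus, and $\ell=o(r)$. So the remainder of $M$ on $|z|\leq C$ is smaller than any power of $n$, as is that of $e^{z^2/2}$. By (\ref{cf}) and Step 1,
$$|T(i\xi)|\leq n^{-\gamma/2+a\xi_1^2/2+o(1)}\quad\mbox{for }|\xi|\leq\xi_1.$$
Bernstein's classical inequality says that a polynomial of degree $r$ bounded by 1 on $[-1,1]$ is bounded by $(1+2|z|)^r$ at $z\in\mathbb C$. Hence for $|z|\leq C$,
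$$|T(z)|\leq n^{\delta\log(1+2C/\xi_1)-\gamma/2+a\xi_1^2/2+o(1)}.$$
Letting $\delta\to0$ and then $\xi_1\to0$ proves (\ref{mgf}).

\medskip\noindent
{\it Step 3: uniformly in $y$ and $0\leq j\leq k$,}
\begin{equation}\label{smooth}
G^j*\varphi_s(y)=[1+O(n^{-\gamma/2+o(1)})]\varphi_{j+s}(y)+O(n^{-2}).
\end{equation}
We have $\varphi_s(x)\leq e^{s/2-|x|}$, and $M(\pm1)=O(1)$ by (\ref{mgf}). So for $C$ large, both densities in (\ref{smooth}) are $O(n^{-2})$ on $|y|>C\log n$. For $|y|\leq C\log n$ use the inversion formula
$$G^j*\varphi_s(y)=\frac1{2\pi}\int_{\mathbb R}M(z)^je^{sz^2/2-zy}\,d\xi,\qquad z=\frac y{j+s}+i\xi,$$
in which ${\rm Re}\,z$ is bounded. For $|\xi|\leq2/\sqrt\sigma$, (\ref{mgf}) shows that the integrand is
$$[1+O(n^{-\gamma/2+o(1)})]\exp\Big\{-\frac{y^2}{2(j+s)}-\frac{(j+s)\xi^2}2\Big\}.$$
For larger $|\xi|$, the inequality $|M(z)|\leq M({\rm Re}\,z)$ bounds its modulus by $2\exp\{-\frac{y^2}{2(j+s)}-\frac{s\xi^2}2\}$. That range contributes at most $n^{-2+o(1)}\varphi_{j+s}(y)$, and (\ref{smooth}) follows.

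\medskip
Finally, $F^j-G^j-j\,G^{j-1}*\Lambda$ is a non-negative measure. By Step 1 its mass is at most $[j\Lambda(\mathbb R)]^2\leq n^{-\gamma+o(1)}$. Convolving with $\varphi_s\leq1$ and applying (\ref{smooth}) to $G^j$ and $G^{j-1}$ proves the lemma. \qed

\end{document}
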